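\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\nexts}{\mbox{\it next\_s}}
\newcommand{\nextl}{\mbox{\it next\_l}}
\newcommand{\nil}{\mbox{\rm nil}}

\begin{document}

\begin{frontmatter}

\title{A Simpler $\Theta(n)$ Approximation Algorithm for 2-Dimensional Vector Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2-dimensional vector packing, $n$ items with two weights each must be placed in as few bins as possible, where a bin holds at most one unit of either weight. Otoo, Pinar, and Rotem showed that if no weight exceeds $\rho<1$, a packing with at most $C^\ast/(1-\rho)+1$ bins can be found in place in $\Theta(n)$ time, where $C^\ast$ is the optimum. We give a short, self-contained proof of this result, using a different greedy algorithm that never takes an item out of a bin.
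\end{abstract}

\begin{keyword}
Approximation algorithms \sep Vector packing
\end{keyword}

\end{frontmatter}

\section{Introduction}

Bin packing asks for a partition of a list of numbers into as few groups as possible, each with sum at most a given capacity. In vector packing the numbers are replaced by vectors, and the capacity must be respected in every coordinate. Christensen, Khan, Pokutta, and Tetali~\cite{CKPT} survey the area.

This paper concerns two dimensions, where the problem models loading steel coils into cassettes~\cite{CHP} and assigning files to disks~\cite{OPR}. For arbitrary items, Kellerer and Kotov~\cite{KK} obtain ratio 2 in $O(n\log n)$ time. When no item takes more than a fraction $\rho<1$ of either capacity, Chang, Hwang, and Park~\cite{CHP} obtain asymptotic ratio $1/(1-\rho)$ in $O(n^2)$ time. Otoo, Pinar, and Rotem~\cite[Theorem~1]{OPR} reduce the time to $\Theta(n)$, with an in-place algorithm that uses at most $C^\ast/(1-\rho)+1$ bins, where $C^\ast$ is the optimum.

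Their algorithm follows~\cite{CHP} in adding an item that is heavy in the coordinate where the current bin is light. This can overflow a bin that is still poorly filled in the other coordinate, and the bin is then repaired by exchanging an item. Most of the proof deals with this repair. It identifies the item to remove, quotes from~\cite{CHP} that the exchange leaves a feasible and well-filled bin, and checks by cases that four pointers remain correct. Separate routines take over when only one kind of item is left.

We prove the same guarantees for a different algorithm, which needs no repair. It keeps one candidate item of each kind, and tests the balance of \emph{the bin together with both candidates}. The outcome of this test is exactly the inequality needed to keep room for the candidate that is passed over, so one short induction shows that the bins are well filled. There is no exchange step and no separate final phase, and the algorithm does not need to know $\rho$.

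The two kinds of items and the final count by total weight come from~\cite{CHP,OPR}, and the array layout with two forward scans comes from~\cite{OPR}. Choosing items to correct the imbalance of a bin also underlies the heuristics of Leinberger, Karypis, and Kumar~\cite{LKK}. Our contribution is the selection rule and its analysis. The closest earlier statement to our invariant is~\cite[Lemma~1]{OPR}, which bounds the imbalance of a bin in terms of an item already packed; ours uses an item that is still waiting.

\section{Notation}

There are $n\ge 1$ items, and item $a$ has nonnegative weights $s(a)$ and $l(a)$, scaled so that both bin capacities are 1. Let $\rho$ be the largest of these $2n$ weights. We assume $\rho<1$, as the bound requires. For a set $B$ of items, $s(B)$ and $l(B)$ denote its total weights, and $B+a$ stands for $B\cup\{a\}$. The problem is the following.

\smallskip
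{\it Partition the items into as few bins $B_1,\ldots,B_q$ as possible, subject to}
\[
s(B_j)\le 1\quad\mbox{and}\quad l(B_j)\le 1\qquad\mbox{for } j=1,\ldots,q.
\]

\noindent
The minimum number of bins is $C^\ast$. An item $a$ \emph{fits} in $B$ if $s(B+a)\le 1$ and $l(B+a)\le 1$. As in~\cite{OPR}, $a$ is \emph{$s$-heavy} if $s(a)\ge l(a)$, and \emph{$l$-heavy} if $l(a)>s(a)$.

Additions and comparisons take unit time. The items are given in an array $F[1..n]$. An algorithm is \emph{in-place} if it permutes $F$ so that each bin is contiguous, outputs the first position of each bin, and uses $O(1)$ further words of memory.

\section{The Algorithm}

Algorithm~\ref{alg:pack} keeps one open bin $B$ and two unpacked \emph{candidates}, an $s$-heavy item $x$ and an $l$-heavy item $y$. A candidate is replaced only after it has been packed. The function $\nexts$ returns any unpacked $s$-heavy item, or $\nil$ if there is none, and $\nextl$ does the same for $l$-heavy items. By convention, $\nil$ never fits.

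\begin{algorithm}[ht]
\DontPrintSemicolon
$x\leftarrow\nexts()$;\quad $y\leftarrow\nextl()$;\quad open an empty bin $B$\;
\While{$x\ne\nil$ {\bf or} $y\ne\nil$}{
  \If{neither $x$ nor $y$ fits in $B$}{
    close $B$ and open a new empty bin $B$\;
  }
  \eIf{both $x$ and $y$ fit in $B$}{
    {\bf if} $l(B+x+y)\le s(B+x+y)$ {\bf then} $z\leftarrow y$ {\bf else} $z\leftarrow x$\;
  }{
    $z\leftarrow$ the candidate that fits in $B$\;
  }
  pack $z$ into $B$\;
  {\bf if} $z=x$ {\bf then} $x\leftarrow\nexts()$ {\bf else} $y\leftarrow\nextl()$\;
}
\caption{Pack\_With\_Candidates}\label{alg:pack}
\end{algorithm}

The output consists of the closed bins and the bin that is open at the end. Every item fits in an empty bin, so each iteration packs exactly one item, and packs it where it fits. The algorithm therefore stops after $n$ iterations with a feasible packing into nonempty bins.

\begin{lemma}\label{lem:full}
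If a bin $B$ is closed while some $s$-heavy item is unpacked, then $s(B)>1-\rho$. If it is closed while some $l$-heavy item is unpacked, then $l(B)>1-\rho$.
\end{lemma}

\begin{proof}
Suppose a bin is closed with $s$-weight at most $1-\rho$ while an $s$-heavy item is unpacked. Packed items stay in their bins, so $x\ne\nil$ and $s(B+x)\le(1-\rho)+\rho=1$ for as long as this bin is open. Hence $x$ fits whenever
\begin{equation}\label{eq:inv}
l(B+x)\le s(B+x).
\end{equation}
This inequality holds when the bin is opened, because $x$ is $s$-heavy. Assume that it holds before an item is chosen for the bin, so that $x$ fits.
\begin{itemize}
\item If $x$ is packed and replaced by $x'$, the set $B+x$ gains the $s$-heavy item $x'$, which preserves~\eqref{eq:inv}.
\item If $y$ is packed, then both candidates fit, so $y$ was chosen because $l(B+x+y)\le s(B+x+y)$. This is~\eqref{eq:inv} for the enlarged bin $B+y$.
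\end{itemize}
Thus $x$ always fits, and the bin cannot be closed, a contradiction.

For the second statement, interchange $s$ with $l$ and $x$ with $y$. The same argument applies, since $l$-heavy items satisfy $s(a)\le l(a)$, and when both candidates fit, $x$ is chosen only if $s(B+x+y)\le l(B+x+y)$.
\end{proof}

Lemma~\ref{lem:full} is all that the approximation bound needs. Linear time is immediate if the two kinds of items are kept in two lists. The next lemma shows that the lists can be dispensed with.

\begin{lemma}\label{lem:time}
Algorithm~\ref{alg:pack} can be run in place in $\Theta(n)$ time, with two forward scans of $F$ and at most $n$ swaps.
\end{lemma}

\begin{proof}
Keep the packed items in $F[1..d-1]$ in the order of packing, starting with $d=1$, and output $d$ whenever a bin is opened. Store $s(B)$, $l(B)$, and the positions of the two candidates. To pack $z$, swap it with $F[d]$ and increase $d$ by one; if the displaced item is the other candidate, update its stored position. Apart from $\nexts$ and $\nextl$, each of the $n$ iterations takes constant time and one swap.

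The function $\nexts$ has its own pointer $p$, initially 1 and retained between calls. It advances $p$ until either $p>n$, when it returns $\nil$, or $p\ge d$ and $F[p]$ is $s$-heavy, when it returns that item. No unpacked $s$-heavy item ever lies to the left of $p$, because $p$ never steps past one, and an item that remains unpacked is only ever moved to the right. So $\nil$ is returned only when no such item remains. The function $\nextl$ works in the same way with a second pointer. Each pointer advances at most $n$ times in total.
\end{proof}

\begin{theorem}\label{thm:main}
If all weights are at most $\rho<1$, then Algorithm~\ref{alg:pack} finds a packing with at most $\frac{C^\ast}{1-\rho}+1$ bins, in place and in $\Theta(n)$ time.
\end{theorem}

\begin{proof}
Let $B_1,\ldots,B_q$ be the bins in the order of opening, and take any item of $B_q$. It was unpacked when each of $B_1,\ldots,B_{q-1}$ was closed. If it is $s$-heavy, Lemma~\ref{lem:full} gives
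\[
(q-1)(1-\rho)\le\sum_{j=1}^{q}s(B_j)\le C^\ast,
\]
where the last inequality holds because $C^\ast$ bins of capacity 1 can hold all the items. If it is $l$-heavy, the same holds with $l$ in place of $s$. Hence $q\le C^\ast/(1-\rho)+1$. Lemma~\ref{lem:time} gives the time and space bounds.
\end{proof}

\section{Conclusions}

For weights at most $\rho<1$, a greedy rule with one candidate of each kind attains the bound $C^\ast/(1-\rho)+1$ in place and in linear time. It makes two scans, as in~\cite{OPR}, and at most $n$ swaps, compared with the bound of $n+q$ moves given there for $q$ bins.

Including the candidates in the balance test is what makes exchanges unnecessary. For example, take many copies of the items $(0.4,\,0)$ and $(0.35,\,0.4)$, so that $1-\rho=0.6$. If the test were applied to $B$ alone, the first bin would receive one item of each kind and be closed with weights $(0.75,\,0.4)$, violating Lemma~\ref{lem:full}. Algorithm~\ref{alg:pack} instead packs two copies of the second item and closes the bin with weights $(0.7,\,0.8)$.

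\end{document}
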